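\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{question}[theorem]{Question}
\newtheorem{algorithm}[theorem]{Algorithm}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\tE}{\tilde{\mathbb E}}
\newcommand{\one}{\mathbf 1}
\newcommand{\e}{\varepsilon}
\newcommand{\err}{\mathrm{err}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Community detection near the KS threshold\\ under an arbitrary fraction of node corruptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider the symmetric stochastic block model with $k$ equal communities, edge probabilities $p>q\ge p/3$, and $C=(\sqrt{pn}-\sqrt{qn})^2$. An adversary who has seen the graph rewires all edges at $\eta n$ nodes. Ding, Hua, Lindberg, Steurer and Storozhenko attain the minimax error exponent in polynomial time when $C\ge Kk^2\log k$ and $\eta\le1/\poly(k)$, at an additive cost of $\poly(k)\eta$.

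We remove the restriction on $\eta$. For every $\delta\in(0,1)$, if $C\ge\poly(1/\delta)\,k^2$, a polynomial-time algorithm decides which pairs of nodes share a community, with expected normalized error at most
\[
\exp\bigl(-(1-\delta)\,C/k\bigr)+\delta\eta+n^{-10}
\]
on the pairs of uncorrupted nodes. This holds for all $k$ and all $\eta\in[0,1]$, and the algorithm does not know $\eta$. So at a constant multiple of the Kesten--Stigum (KS) threshold, the community structure of the uncorrupted nodes can be recovered even if $99\%$ of the nodes are corrupted. The output has to be a relation: every partition has error $\Omega(\eta)$ on these pairs once $\eta\ge 2/(3k)$. An intermediate step gives a partition with misclassification rate $\exp(-C/k+O(\sqrt C))+O(\eta)+n^{-10}$ whenever $C\ge Kk^2$.
\end{abstract}

\section{Introduction}

The stochastic block model (SBM) \cite{HLL83} is the standard random graph model with planted communities. We work with its symmetric balanced form. The vertex set $[n]$ is split uniformly at random into $k\ge2$ communities $V_1,\dots,V_k$ of size $m=n/k$. Given a degree $d>0$ and a bias $\e\in(0,1]$, edges appear independently, with probability
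\[
p=\bigl(1+(1-\tfrac1k)\e\bigr)\tfrac dn\le 1\ \text{ inside a community},\qquad
q=\bigl(1-\tfrac\e k\bigr)\tfrac dn\ \text{ across communities}.
\]
For $k\ll\sqrt n$, efficient algorithms are believed to beat random guessing only above the \emph{Kesten--Stigum (KS) threshold} $\e^2d>k^2$; see \cite{Abb18,SW25}.

\paragraph{Minimax error rate.}
The misclassification rate $\mathrm{error}_k(P)$ of a partition $P$ into $k$ parts is the fraction of misplaced vertices under the best matching of parts to communities. Put $C=(\sqrt{pn}-\sqrt{qn})^2$, which is of order $\e^2d$. Zhang and Zhou \cite{ZZ16} identified the minimax rate as $\exp(-(1+o(1))C/k)$ when $d=o(n)$ and $C/(k\log k)\to\infty$.

\paragraph{Node robustness.}
An \emph{$\eta$-node adversary} sees the graph and the communities, selects at most $\eta n$ vertices, and changes the edges incident to them at will. We call the other vertices \emph{honest} and denote their set by $U$. Liu and Moitra \cite{LM22} attained the minimax exponent efficiently against this adversary. Ding et al.\ \cite{DHLSS26} did so close to the KS threshold. Their main theorem gives misclassification rate
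\begin{equation}\label{eq:old}
\exp\bigl(-C/k+O(\e\sqrt d)\bigr)+\poly(k)\,\eta
\end{equation}
provided that $\e^2d\ge Kk^2\log k$, $\eta\le1/\poly(k)$, $k\le n^{0.001}$ and $d=o(n)$.

The labels of the corrupted vertices are lost in any case, so the misclassification rate always contains a term $\Omega(\eta)$. This does not tell us what can be learned about the honest vertices.

\begin{question}
At a constant multiple of the KS threshold, can an efficient algorithm keep the minimax exponent and make the error on honest vertices much smaller than $\eta$, for every $\eta<1$?
\end{question}

\subsection{Results}

The answer is yes, if we estimate the same-community relation. Let $Y^\circ\in\{0,1\}^{n\times n}$ be the matrix of this relation. It has $nm$ ones. The \emph{honest error} of $\Gamma\in\{0,1\}^{n\times n}$ is
\[
\err_U(\Gamma)=\frac1{nm}\,\bigl|\{(i,j)\in U\times U:\ \Gamma_{ij}\ne Y^\circ_{ij}\}\bigr| .
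\]
This is on the scale of the misclassification rate. When $U=[n]$, a partition with rate $\rho$ has honest error $O(\rho)$, and a matrix with honest error $\rho$ can be rounded to a partition with rate $O(\rho)$ (Lemma~\ref{lem:round}). Our algorithms are given $d,\e,k$, but not $\eta$.

\begin{theorem}[Main theorem, see Theorem~\ref{thm:formal} for the explicit version]\label{thm:main}
Let $\delta\in(0,1)$ and $\e^2d\ge\poly(1/\delta)\,k^2$. A randomized polynomial-time algorithm outputs a matrix $\Gamma$ such that, for every $\eta\in[0,1]$ and every $\eta$-node adversary,
\[
\E\,\err_U(\Gamma)\le\exp\bigl(-(1-\delta)\,C/k\bigr)+\delta\eta+n^{-10}.
\]
\end{theorem}

At least $(1-\eta)^2nm$ ordered honest pairs share a community. For any fixed $\eta<1$ and $\delta\ll(1-\eta)^2$, the algorithm therefore finds almost all of these pairs, and almost every honest pair that it links is correct. The required multiple of the KS threshold does not depend on $k$. The communities can also be list-decoded with a list of size $O_\delta(k)$ (Corollary~\ref{cor:list}).

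The first steps of the algorithm improve \eqref{eq:old} in its own error measure.

\begin{theorem}\label{thm:label}
There is a universal constant $K$ such that, if $\e^2d\ge Kk^2$, a polynomial-time algorithm outputs a partition $P$ into $k$ parts with
\[
\E\,\mathrm{error}_k(P)\le\exp\bigl(-C/k+O(\e\sqrt d)\bigr)+O(\eta)+n^{-10}
\]
for every $\eta\in[0,1]$ and every $\eta$-node adversary.
\end{theorem}

This removes the factor $\log k$, as asked in \cite{DHLSS26}, together with the factor $\poly(k)$ and the restrictions on $\eta,k,d$. The term $n^{-10}$ is a failure probability, like the $1/\poly(n)$ in the formal statement of \cite{DHLSS26}.

Two features of Theorem~\ref{thm:main} are necessary, regardless of running time.

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item[(a)] Let $3\mid m$ and $2/(3k)\le\eta\le1$. For all $d,\e$ there is an $\eta$-node adversary against which every estimator that outputs a partition, with any number of parts, has $\E\,\err_U\ge\eta/54$.
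\item[(b)] Let $k=2$, $\e=1$, $d\in\mathbb N$, and let $n$ be a large multiple of $100d$. For some $\eta<1$ there is an $\eta$-node adversary against which every estimator has $\E\,\err_U=\Omega(1/d^2)$.
\end{enumerate}
\end{theorem}

By (a), the output cannot be a partition. By (b), the multiple of the KS threshold must grow polynomially in $1/\delta$.

\paragraph{Open problems.}
Our polynomial in $1/\delta$ has degree $320$, which we have not tried to optimize, while (b) only forces degree $1/2$. We do not know the right degree. We also do not reach the KS threshold with its sharp constant.

\subsection{Previous work}

\paragraph{A small fraction of corruptions.}
Besides \cite{LM22,DHLSS26}, robust weak recovery is known down to the KS threshold \cite{DdHS23,MRW24}. For two communities and constant degree, Hopkins et al.\ \cite{HHMRS26} come arbitrarily close to the optimal accuracy everywhere above the threshold, provided that the corruption fraction is small enough. This is sharper than our result as $\eta\to0$ for $k=2$. None of these works allows a corrupted majority.

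\paragraph{Outlier nodes and list decoding.}
Cai and Li \cite{CL15} add arbitrary outlier nodes to a block model and, as we do, judge an estimate by its block on the inliers. They need logarithmic degree and fewer outliers than one community has vertices. Charikar, Steinhardt and Valiant \cite{CSV17} allow a majority of untrusted data. They list-decode a community of size $n/k$ at degree $\tilde\Omega(k^3)$, in a model where the edges leaving that community are still random. Our adversary also controls the edges between honest and corrupted vertices.

\paragraph{Semidefinite programming and voting.}
Without node corruptions, Gu\'edon and Vershynin \cite{GV16} analyzed the basic semidefinite program through Grothendieck's inequality. Fei and Chen \cite{FC19} showed that it has error $\exp(-\Omega(C/k))$ when $C\ge Kk^2$. Gao et al.\ \cite{GMZZ17} obtained the sharp exponent by majority voting, under a stronger signal condition.

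\subsection{Organization}
Section~\ref{sec:tech} explains the ideas and Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:stat} lists the properties of the random graph that we use; they are proved in Appendix~\ref{app}. Section~\ref{sec:frame} presents the algorithm and the guarantee of each step. Sections~\ref{sec:init}--\ref{sec:cover} prove these guarantees, Section~\ref{sec:final} combines them, and Section~\ref{sec:lower} proves the lower bounds.

\section{Techniques}\label{sec:tech}

This section is informal and is not used in the proofs. Write $\lambda=\e^2d/k^2$.

\subsection{Reducing to a leftover set}

We start with a semidefinite program in which the gain from each vertex is capped. It yields a partition with $O(\eta n+m/\lambda)$ errors. We then let the clusters vote on each vertex. Corrupted voters can flip many votes only by creating a large singular value, so we filter along top singular vectors.

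A vertex has one weight as a voter and another as a candidate, and the second is lowered much more slowly. As a result only $\delta\eta n$ honest vertices lose their chance to be classified. Voting settles all pairs except those inside a leftover set $F$ of about $\eta n/\delta^2$ vertices.

\subsection{Decoding the leftover set}

The set $F$ may be mostly corrupted, and for large $\eta$ it may be all of $[n]$. Many subsets of $F$ may look like honest block models, and we cannot tell which one is real. Any two of them nearly agree on their overlap, however, so we look for one relation that is consistent with all of them.

A natural attempt is to mix the candidates so as to cover as many pairs as possible. With $T$ candidates this may miss $n^2/T$ pairs. Only $n^2/k$ pairs share a community, so we would need $T\gg k$. False links accumulate over the candidates, and the required $\lambda$ then grows with $k$. Graphs made of many large induced matchings \cite{RS78} suggest that a bounded number of candidates cannot suffice.

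We therefore work locally. A first program finds $O_\delta(k)$ \emph{cells} of size $O_\delta(m)$, such that most of each honest community lies in a few cells. For each pair of cells, a second program covers all rectangles that look like a piece of a community. There are about $k^2$ pairs of cells, so each may contribute only $\delta m^2/k$ false links. A direct spectral estimate gives $m^2/\sqrt{\lambda k}$, which is too weak. We show that the false links of a pseudo-distribution over rectangles force a single dense rectangle of comparable area (Lemma~\ref{lem:rect}). A union bound over all pairs of cells at once then shows that these rectangles have average area $O_\delta(m^2/(\lambda k))$.

\subsection{Relation to previous works}

Spectral constraints on a masked adjacency matrix come from \cite{LM22,DdHS23,DHLSS26}. Lemmas~\ref{lem:noise} and~\ref{lem:round} are versions of arguments of Fei and Chen \cite{FC19}. Spectral filtering is due to \cite{DKKLMS16} and was applied to node corruptions in \cite{AJKSZ22}. Spreading a pseudo-distribution so that it meets the unknown inliers is an idea from list-decodable regression \cite{KKK19,RY20}. The ingredients that we add are the capped objective, the filter with two speeds, and the local covering with its rectangle lemma.

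\section{Preliminary}\label{sec:prelim}

\subsection{Notation}
We write $\|M\|$ for the spectral norm, $\|M\|_1$ and $\|M\|_{\max}$ for the sum and the maximum of the absolute entries, $\odot$ for the entrywise product, and $J$ for the all-ones matrix. Subscripts by sets denote restrictions, padded with zeros where needed. The constants in $\lesssim$ and $O(\cdot)$ are universal. Pairs of vertices are ordered. The community of $i$ is $x(i)$. Put
\[
g=p-q=\e d/n,\qquad\Delta=gm,\qquad\lambda=\e^2d/k^2,\qquad s=C/k .
\]
From $d/(2n)\le q\le d/n\le p\le2d/n$ and $p\le3q$ we get
\begin{equation}\label{eq:par}
\frac{\lambda k}6\le s\le\frac{\lambda k}2,\quad
s\le0.402\,\frac{\Delta^2}{pm},\quad
\frac p{g^2}\le\frac{2m}{\lambda k},\quad
m\ge pm\ge\Delta\ge\lambda k,\quad
\sqrt d=\frac\Delta{\sqrt\lambda}.
\end{equation}

\begin{fact}\label{fact:split}
Given a multiset of pairs $(i,j)$ with $x(i)\ne x(j)$, there is a union $\Omega$ of communities such that at least a quarter of the pairs lie in $\Omega\times\Omega^c$.
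\end{fact}
Indeed, a uniformly random union achieves this in expectation.

\subsection{Sum-of-Squares hierarchy}
A \emph{pseudo-expectation of degree $2t$} in Boolean variables $u_i$ is a linear functional $\tE$ on polynomials of degree at most $2t$ that respects $u_i^2=u_i$, has $\tE1=1$, and has $\tE f^2\ge0$ whenever $\deg f\le t$. These functionals form a compact convex set that contains the evaluations at $0/1$ points. They satisfy $(\tE f)^2\le\tE f^2$ for $\deg f\le t$.

All our convex programs are bounded semidefinite programs of polynomial size. As is customary, we treat their solutions, and singular vectors, as computed exactly.

\begin{fact}[Grothendieck's inequality, see \cite{GV16}]\label{fact:groth}
If $M_{ij}=\ip{a_i,b_j}$ for vectors of norm at most $1$, then for every real matrix $W$ of the same shape there are $\pm1$ vectors $y,y'$ with $\ip{M,W}\le2\,y^\top Wy'$.
\end{fact}

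\section{Statistical properties of the SBM}\label{sec:stat}

The algorithm has one parameter $\alpha$. \textbf{Except in Section~\ref{sec:lower}, we assume that $0<\alpha\le\alpha_0$ for a sufficiently small universal constant $\alpha_0$, and that $\lambda\ge\alpha^{-320}$.} We condition on the communities.

Let $A^\circ$ and $A$ be the uncorrupted and the observed adjacency matrices, both with diagonal entries set to $p$. Then $\bar W=A^\circ-qJ-gY^\circ$ has mean zero and zero diagonal. A vertex is \emph{heavy} if, before corruption, it has more than $20pm$ neighbours in some community. Let $h$ be the number of heavy vertices, and let $W$ be $\bar W$ with their rows and columns set to zero. The noise in the vote of community $b$ on vertex $i$ is
\[
\nu_{ib}=(W\one_{V_b})_i .
\]
Call $Z\in\mathbb R^{n\times n}$ an \emph{$(\ell,D)$-pattern} if there are sets $\mathcal C_1,\dots,\mathcal C_\ell$ of size at most $D$ such that $Z=\sum_{j,j'\le\ell}y_{jj'}(y'_{jj'})^\top$, where $y_{jj'},y'_{jj'}\in\{0,\pm1\}^n$ are supported in $\mathcal C_j$ and $\mathcal C_{j'}$ respectively.

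\begin{theorem}\label{thm:event}
There is a universal constant $\chi$ such that the following holds with $\kappa=\chi\sqrt d=\chi\Delta/\sqrt\lambda$. Fix $D\ge m$, $B\ge1$ and $c\in(0,1]$. With probability at least $1-e^{-5s}-n^{-12}$:
\begin{enumerate}
\item[(E1)] $\|W\|\le\kappa$, and $\|W_{V_a\times V_a}\|\le\kappa/\sqrt k$ for all $a$.
\item[(E2)] $h\le ne^{-5s}$.
\item[(E3)] $\Xi:=\sum_{i,b}(|\nu_{ib}|-\Delta/200)_+\lesssim\Delta m/\lambda$.
\item[(E4)] For every $\ell\ge1$ and every $(\ell,D)$-pattern $Z$ with $\|Z\|_{\max}\le B$,
\[
\ip{Z,\bar W}\le cg\|Z\|_1+\frac{16Bp}{cg}\,\ell D(\ell+k).
\]
\end{enumerate}
\end{theorem}

Call this event $\mathcal E$. The values of $D,B,c$ are fixed in Section~\ref{sec:cover} and depend only on $\alpha$ and $m$.

Put $\tau=4/(\alpha^2\sqrt\lambda)\le1/200$. A vertex $i$ with $a=x(i)$ is \emph{weak} if at least one of the following holds:
\begin{enumerate}
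\item[(W1)] $\nu_{ib}-\nu_{ia}\ge(1-20\tau)\Delta$ for some $b\ne a$;
\item[(W2)] $\nu_{ia}\le-0.91\Delta$, or $\nu_{ib}\ge0.91\Delta$ for some $b\ne a$;
\item[(W3)] $|\nu_{ib}|\ge4\Delta$ for some $b$.
\end{enumerate}
Our bounds involve the following quantity, which depends only on the uncorrupted graph:
\[
N=\min\{k\cdot\#\{\text{weak vertices}\},\ m/\lambda\}+kh .
\]

\begin{theorem}\label{thm:weak}
On $\mathcal E$ we have $N\le2m/\lambda$. Moreover, $\E[N\one_{\mathcal E}]\le n\exp(-s+90\,\e\sqrt d/\alpha^2)$.
\end{theorem}

Let $H$ be the set of honest vertices that are not heavy, and let $S=[n]\setminus H$. Then
\begin{equation}\label{eq:model}
|S|\le\eta n+h,\qquad A=qJ+gY^\circ+W\ \text{ and }\ W=\bar W\quad\text{on }H\times H .
\end{equation}

\section{Algorithmic framework and results}\label{sec:frame}

\begin{algorithm}[Robust recovery]\label{alg:main}
The input is the observed graph and $\alpha$.
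\begin{enumerate}
\item \textbf{Initialization.} Compute a partition by a capped semidefinite program.
\item \textbf{Boosting.} Improve the partition by repeated filtered voting.
\item \textbf{Linking.} Vote once more. This decides all pairs outside $F\times F$, for a leftover set $F$.
\item \textbf{Covering.} Decide the pairs in $F\times F$ by Algorithm~\ref{alg:cover}.
\end{enumerate}
Output the matrix $\Gamma$ of these decisions.
\end{algorithm}

For a partition $P=(P_1,\dots,P_k)$, possibly with empty parts, let
\[
\phi(P)=n-\textstyle\sum_b|P_b\cap V_b\cap H|
\]
be its number of \emph{faults}. Thus $\phi(P)\ge|S|$ and $\mathrm{error}_k(P)\le\phi(P)/n$. The next four theorems hold on the event $\mathcal E$, for every choice of the adversary, and each step runs in polynomial time.

\begin{theorem}[Initialization]\label{thm:init}
After renumbering the communities, the partition from Step 1 has $\phi\lesssim|S|+m/\lambda$.
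\end{theorem}

We keep this numbering from then on.

\begin{theorem}[Boosting]\label{thm:boost}
The partition from Step 2 has $\phi\lesssim|S|+N$.
\end{theorem}

\begin{theorem}[Linking]\label{thm:link}
Given a partition with $\phi$ faults, Step 3 finds a set $F$ with $|F|\lesssim\phi/\alpha^2+N$. It errs on $O(m(\alpha\phi+N))$ pairs of $(H\times H)\setminus(F\times F)$.
\end{theorem}

\begin{theorem}[Covering]\label{thm:cover}
For every $F\subseteq[n]$, Step 4 errs on $O(\alpha^3|F|m)$ pairs of $(F\cap H)\times(F\cap H)$, in expectation over its own randomness.
\end{theorem}

Theorem~\ref{thm:cover} assumes nothing about the share of honest vertices in $F$. Together, the four theorems give the main result.

\begin{theorem}[Recovery under any fraction of node corruptions]\label{thm:formal}
There is a universal constant $K$ with the following property. Let $\delta\in(0,1)$ and $\e^2d\ge(K/\delta)^{320}k^2$. For every $\eta\in[0,1]$ and every $\eta$-node adversary, Algorithm~\ref{alg:main} with $\alpha=\delta/K$ satisfies
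\[
\E\,\err_U(\Gamma)\le\exp\Bigl(-\frac Ck+\frac{100K^2}{\delta^2}\,\e\sqrt d\Bigr)+\delta\eta+n^{-10}.
\]
The first term is at most $\exp(-(1-\delta)C/k)$.
\end{theorem}

In Sections~\ref{sec:init}--\ref{sec:cover} we work on $\mathcal E$.

\section{Robust initialization}\label{sec:init}

Let $\bar A=A-\frac{p+q}2J$ and $\rho(Y)=(Y\odot\bar A)\one$. Step 1 maximizes the concave function
\[
\Psi(Y)=\ip{Y,\bar A}-2\sum_i\bigl(\rho_i(Y)-\Delta\bigr)_+
\]
subject to
\[
Y\succeq0,\qquad0\le Y_{ij}\le1,\qquad Y\one\le m\one,\qquad Y\odot\bar A\succeq-\Delta I ,
\]
and rounds the maximizer as follows.

\begin{lemma}\label{lem:round}
From any $Y\in\mathbb R^{n\times n}$ one can compute in polynomial time a partition into $k$ parts that misplaces at most $30\|Y-Y^\circ\|_1/m$ vertices.
\end{lemma}

\begin{proof}
Apply the $\frac{20}3$-approximation algorithm for metric $k$-median \cite{CGTS02} to the rows of $Y$ in the $\ell_1$ metric. Taking from each community the row closest to its indicator gives cost at most $2\|Y-Y^\circ\|_1$. So the centers $c_i$ assigned to the vertices satisfy $\sum_i\|c_i-\one_{V_{x(i)}}\|_1\le15\|Y-Y^\circ\|_1$.

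Call $i$ \emph{near} if its term is less than $m$. The number $z$ of other vertices is at most $15\|Y-Y^\circ\|_1/m$. Distinct indicators are at distance $2m$, so the near vertices of a cluster lie in one community, which we call its owner. If $k_0$ communities own no cluster, then $k_0m\le z$, and at most $k_0$ communities own several. Match each remaining community to the cluster that it owns. At most $z+k_0m\le2z$ vertices are misplaced.
\end{proof}

\begin{lemma}\label{lem:noise}
If $Y\succeq0$ has entries in $[0,1]$, then $|\ip{Y-Y^\circ,W}|\le\frac g{20}\|Y-Y^\circ\|_1+3\Xi$.
\end{lemma}

\begin{proof}
Let $\Pi=Y^\circ/m$ and $\Pi^\perp=I-\Pi$, so that $W=\Pi^\perp W\Pi^\perp+W\Pi+\Pi W-\Pi W\Pi$. Since $\Pi^\perp Y^\circ=0$ and $\Pi^\perp Y\Pi^\perp\succeq0$, the first term contributes at most
\[
\kappa\,\mathrm{Tr}(\Pi^\perp Y)\le\kappa\bigl(n-\ip{Y,Y^\circ}/m\bigr)\le\tfrac\kappa m\|Y-Y^\circ\|_1 .
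\]
Next, $(W\Pi)_{ij}=\nu_{i,x(j)}/m$. Hence $W\Pi=E_1+E_2$ with $\|E_1\|_{\max}\le g/200$ and $\|E_2\|_1\le\Xi$. The same holds for $\Pi W$ by transposition, and for $\Pi W\Pi$ because $\Pi$ is doubly stochastic. Each of these three terms contributes at most $\frac g{200}\|Y-Y^\circ\|_1+\Xi$. Finally, $\kappa/m=\chi g/\sqrt\lambda\le g/50$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:init}]
Let $Y$ be the maximizer, $Y'=Y_{H\times H}$ and $Y^*=Y^\circ_{H\times H}$. We have
\[
\ip{Y,\bar A}=\ip{Y',\bar A}+2\sum_{i\in S}\rho_i(Y)-\one_S^\top(Y\odot\bar A)\one_S ,
\]
so the penalty and the last constraint give $\Psi(Y)\le\ip{Y',\bar A}+3\Delta|S|$.

The matrix $Y^*$ is feasible, since $Y^*\odot\bar A=\frac g2Y^*+Y^*\odot W\succeq-\kappa I$. For $i\in V_a\cap H$ we have $\rho_i(Y^*)\le\Delta/2+\nu_{ia}-(W\one_{V_a\cap S})_i$. Using $|t|-\Delta/4\le t^2/\Delta$, we get
\[
\sum_i(\rho_i(Y^*)-\Delta)_+\le\Xi+\sum_a\|W\one_{V_a\cap S}\|^2/\Delta\le\Xi+\Delta|S| .
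\]
Therefore $\Psi(Y)\ge\Psi(Y^*)$ implies $\ip{Y^*-Y',\bar A}\le5\Delta|S|+2\Xi$.

Let $t=\|Y'-Y^*\|_1$. By \eqref{eq:model}, $\ip{Y^*-Y',\bar A}=\frac g2t-\ip{Y'-Y^*,W}$. Apply Lemma~\ref{lem:noise} to $Y'$ and to $Y^*$, and use $\|Y^*-Y^\circ\|_1\le2m|S|$. This gives
\[
\tfrac g2t\le\tfrac g{20}(t+4m|S|)+5\Delta|S|+8\Xi .
\]
By (E3), $t\lesssim m(|S|+m/\lambda)$. The row-sum constraint gives $\|Y-Y'\|_1\le2m|S|$, so $\|Y-Y^\circ\|_1\lesssim m(|S|+m/\lambda)$. Lemma~\ref{lem:round} finishes the proof.
\end{proof}

\section{Robust voting}\label{sec:vote}

\subsection{Algorithm}

\begin{algorithm}[Filtered voting]\label{alg:vote}
The input is a partition $P$. Start with row weights $r_i=1$ and column weights $w_j=1$. Write $w(I)=\sum_{j\in I}w_j$. Cluster $b$ is \emph{alive} while $w(P_b)>m/2$. For alive $b$, $i\in[n]$ and $j\in P_b$, the current weights define
\[
f_b(i)=\frac1{w(P_b)}\sum_{j'\in P_b}w_{j'}A_{ij'},\qquad M_b(i,j)=\sqrt{r_iw_j}\,\bigl(A_{ij}-f_b(i)\bigr).
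\]
\begin{enumerate}
\item While some alive $b$ has $\|M_b\|>\kappa/\sqrt\alpha$, let $u,v$ be its top left and right unit singular vectors. Subtract $t\alpha^2u_i^2$ from each $r_i$, and $tv_j^2$ from each $w_j$ with $j\in P_b$. The \emph{length} $t$ of the step is the largest value that keeps all weights nonnegative.
\item Let $R=\{i:r_i\ge1/2\}$. Let $b^*(i)$ be an alive cluster maximizing $f_b(i)$, or $1$ if none is alive. For alive $b$, put
\[
T_b=\bigl\{i\in R:\ f_b(i)\ge p-\tfrac g{20},\ \text{ or }\ b=b^*(i)\text{ and }f_b(i)\ge q+\tfrac g{20}\bigr\}.
\]
\end{enumerate}
\end{algorithm}

The vectors $u,v$ vanish where the weights do. So every step sets a new weight to zero, and there are at most $2n$ steps.

\subsection{Guarantees of the filter}

Write $\phi=\phi(P)$, $G_b=P_b\cap V_b\cap H$ and $B_b=P_b\setminus G_b$. Then $\sum_b|B_b|=\sum_b|V_b\setminus G_b|=\phi$. Call $b$ \emph{sound} if $|B_b|+|V_b\setminus G_b|\le m/10$. There are at most $20\phi/m$ unsound clusters, and they contain at most $21\phi$ vertices in total. A sound alive cluster has $w(G_b)\ge0.4m\ge w(B_b)$.

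Let $\pi_{ib}=p$ if $i\in V_b$, and $\pi_{ib}=q$ otherwise. For $i\in H$ put $y_i=\sqrt{r_i}\,(f_b(i)-\pi_{ib})$. By \eqref{eq:model},
\begin{equation}\label{eq:block}
M_b(i,j)=\sqrt{r_i}\,W_{ij}\sqrt{w_j}-y_i\sqrt{w_j}\qquad(i\in H,\ j\in G_b).
\end{equation}
The definition of $f_b$ gives $\sum_{j\in P_b}M_b(i,j)\sqrt{w_j}=0$, and hence
\begin{equation}\label{eq:mean}
w(G_b)\,y_i=\sqrt{r_i}\,(Ww_{G_b})_i+\sum_{j\in B_b}M_b(i,j)\sqrt{w_j}\qquad(i\in H).
\end{equation}

\begin{lemma}\label{lem:dich}
In a step on a sound cluster $b$, if $\|v_{B_b}\|^2\le\alpha$, then $\|u_H\|^2\le16\alpha$.
\end{lemma}

\begin{proof}
Drop the index $b$. By \eqref{eq:mean}, $w(G)\|y\|\le\kappa\sqrt{w(G)}+\|M\|\sqrt{w(B)}$. Thus $\|y\|\sqrt{w(B)}\le\kappa+\|M\|$. The vector $(\sqrt{w_j})_{j\in P_b}$ lies in the kernel of $M$, so it is orthogonal to $v$. This gives $|\sum_{j\in G}\sqrt{w_j}v_j|\le\sqrt{w(B)}\,\|v_B\|$. By \eqref{eq:block},
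\[
\|M\|\,\|u_H\|=\|(Mv)_H\|\le\kappa+\|y\|\sqrt{w(B)}\,\|v_B\|+\|M\|\,\|v_B\|\le2\kappa+2\|M\|\,\|v_B\| .
\]
Since $\kappa\le\sqrt\alpha\,\|M\|$, we get $\|u_H\|\le4\sqrt\alpha$.
\end{proof}

\begin{lemma}\label{lem:weights}
The filter removes at most $3\phi/\alpha^2$ column weight, and $|H\setminus R|\le68\alpha\phi$.
\end{lemma}

\begin{proof}
A step of length $t$ removes column weight $t$ and row weight $\alpha^2t$. There are three kinds of steps.
\begin{itemize}
\item Steps on unsound clusters have total length at most $21\phi$.
\item Steps on sound clusters with $\|v_{B_b}\|^2>\alpha$ have total length at most $\phi/\alpha$.
\item By Lemma~\ref{lem:dich}, every other step removes row weight at least $\alpha^2t/2$ from $S$ and at most $16\alpha^3t$ from $H$. These steps have total length at most $2\phi/\alpha^2$.
\end{itemize}
The lengths add up to at most $3\phi/\alpha^2$. The row weight removed from $H$ is at most $(21\alpha^2+\alpha+32\alpha)\phi\le34\alpha\phi$.
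\end{proof}

From here on, all quantities refer to the final weights. A \emph{vote} is a pair $(i,b)$ with $i\in H\cap R$ and $b$ sound and alive. It is \emph{wrong} if $i$ belongs to exactly one of $T_b$ and $V_b$.

\begin{lemma}\label{lem:votes}
There are $O(\alpha\phi+N)$ wrong votes. If $\phi\le m/\sqrt\lambda$, then all clusters are sound and alive.
\end{lemma}

\begin{proof}
For a vote $(i,b)$, equation \eqref{eq:mean} reads $w(G_b)(f_b(i)-\pi_{ib})=\nu_{ib}+\xi_{ib}$, where
\[
\xi_{ib}=-\bigl(W(\one_{V_b}-w_{G_b})\bigr)_i+r_i^{-1/2}\sum_{j\in B_b}M_b(i,j)\sqrt{w_j}.
\]
Lemma~\ref{lem:weights} gives $\sum_b(m-w(G_b))\le4\phi/\alpha^2$. Together with $\|M_b\|\le\kappa/\sqrt\alpha$, this yields
\[
\sum_{\text{votes}}\xi_{ib}^2\le\sum_b\Bigl(2\kappa^2\bigl(m-w(G_b)\bigr)+\frac{4\kappa^2}\alpha|B_b|\Bigr)\lesssim\frac{\Delta^2\phi}{\alpha^2\lambda}.
\]
Call a vote \emph{disturbed} if $|\xi_{ib}|\ge\tau\Delta$. By the choice of $\tau$, there are $O(\alpha^2\phi)$ disturbed votes.

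A wrong vote has $|f_b(i)-\pi_{ib}|\ge g/20$, and hence $|\nu_{ib}+\xi_{ib}|\ge\Delta/50$. So it is disturbed or has $|\nu_{ib}|\ge\Delta/100$. By (E3), there are $O(\alpha\phi+m/\lambda)$ wrong votes. If $\phi>m/\sqrt\lambda$, this is $O(\alpha\phi)$ and we are done.

Now let $\phi\le m/\sqrt\lambda$. Every cluster is sound. It is also alive, because $w(G_b)\ge m-4\phi/\alpha^2\ge(1-\tau)m$. Let $i\in H\cap R$ be a vertex that is not weak, and let $a=x(i)$. Since (W3) fails, each undisturbed vote $(i,b)$ has
\[
|f_b(i)-\pi_{ib}-\nu_{ib}/m|\le6\tau g .
\]
Since (W2) fails, such a vote has $f_b(i)<p-g/20$ if $b\ne a$, and $f_b(i)\ge q+g/20$ if $b=a$.

If $i$ has no disturbed vote, the failure of (W1) gives $b^*(i)=a$, and $i$ has no wrong vote. Otherwise its wrong votes are among its disturbed votes and the two votes $(i,a)$ and $(i,b^*(i))$. So there are at most $k\cdot\#\{\text{weak vertices}\}+O(\alpha\phi)$ wrong votes. The smaller of our two bounds is $O(\alpha\phi+N)$.
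\end{proof}

\subsection{Boosting}

Step 2 starts from the partition $P^0$ of Step 1. It runs Algorithm~\ref{alg:vote} and moves every vertex $i$ to cluster $b^*(i)$, and it does this $\lceil\log_2n\rceil+1$ times. It returns the last partition if that differs from $P^0$ on at most $2m/\sqrt\lambda$ vertices. Otherwise it returns $P^0$.

\begin{proof}[Proof of Theorem~\ref{thm:boost}]
Let $c_0$ be a small universal constant. If $|S|>c_0m/\sqrt\lambda$, the output has at most $\phi(P^0)+2m/\sqrt\lambda\lesssim|S|$ faults.

Suppose that $|S|\le c_0m/\sqrt\lambda$. Then $\phi(P^0)\le m/\sqrt\lambda$ by Theorem~\ref{thm:init}. Consider a round whose input has $\phi\le m/\sqrt\lambda$ faults. All clusters are sound and alive, and a vertex $i\in H\cap R$ with no wrong vote has $b^*(i)=x(i)$. By Lemmas~\ref{lem:weights} and~\ref{lem:votes}, the new number of faults is
\[
\phi'\le|S|+K_1(\alpha\phi+N)\le|S|+K_1N+\phi/2
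\]
for a universal $K_1$. Since $N\le2m/\lambda$, this is again at most $m/\sqrt\lambda$. So the last partition passes the test and has $\phi\le2(|S|+K_1N)+1/2$. As $\phi$ is an integer, $\phi\le4(|S|+K_1N)$.
\end{proof}

\subsection{Linking}

Step 3 runs Algorithm~\ref{alg:vote} once more. For alive $b$ let $Q_b=\{j\in P_b\cap T_b:w_j\ge1/2\}$, and let $F=[n]\setminus\bigcup_bQ_b$. For $j\in Q_b$ and any $i$, set $\Gamma_{ij}=1$ if and only if $i\in T_b$. For $j\in F$ and $i\notin F$, set $\Gamma_{ij}=\Gamma_{ji}$.

\begin{proof}[Proof of Theorem~\ref{thm:link}]
\emph{The size of $F$.} Unsound clusters and the sets $B_b$ contain at most $22\phi$ vertices. A sound cluster that is not alive has at most $1.1m$ vertices and has lost weight at least $0.4m$. By Lemma~\ref{lem:weights}, such clusters and the vertices with $w_j<1/2$ account for $O(\phi/\alpha^2)$ vertices. Every other vertex of $F$ lies in $H\setminus R$ or has a wrong vote. Hence $|F|\lesssim\phi/\alpha^2+N$.

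Up to a factor $2$, it remains to count the wrong pairs $(i,j)\in H\times H$ with $j\notin F$. A vertex $i\in H\setminus R$ is linked to no such $j$ and causes at most $m$ errors. This gives $O(\alpha\phi m)$ errors in all. Now let $i\in H\cap R$ and $j\in Q_b\cap H$.

\emph{Sound clusters.} Let $z_b$ be the number of wrong votes for $b$. A column $j\in V_b$ has $z_b$ errors. If $j\notin V_b$, then $j\in B_b$ and $(j,b)$ is a wrong vote, so there are at most $\min\{z_b,m/10\}$ such columns. Each has at most $m+|T_b\cap H|\le2m+z_b$ errors. The cluster contributes at most $4mz_b$ errors, and Lemma~\ref{lem:votes} bounds the sum over $b$.

\emph{Unsound clusters.} Let $I\subseteq H\cap R$ and $I'\subseteq Q_b\cap H$ span a rectangle of area $t=|I||I'|$. The bounds on $\|M_b\|$ and $\|W\|$ give
\[
\Bigl|\sum_{I\times I'}\bigl(A_{ij}-f_b(i)\bigr)\Bigr|\le2\kappa\sqrt{t/\alpha},\qquad
\Bigl|\sum_{I\times I'}\bigl(A_{ij}-q-gY^\circ_{ij}\bigr)\Bigr|\le\kappa\sqrt t .
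\]
The quantity $f_b(i)-q-gY^\circ_{ij}$ is at least $g/20$ on a false link and at most $-g/20$ on a missed link. So if the rectangle consists only of false links, or only of missed links, then $gt/20\le3\kappa\sqrt{t/\alpha}$. This implies $t\le3600\chi^2m^2/(\alpha\lambda)\le\alpha^2m^2$.

By Fact~\ref{fact:split}, the cluster has at most $4\alpha^2m^2$ false links. Let $V_a$ be the community that meets $Q_b\cap H$ most, and let $z=|(Q_b\cap H)\setminus V_a|$. At least $z^2$ pairs in $Q_b\cap H$ join different communities. They are false links, because $Q_b\subseteq T_b$. Hence $z\le2\alpha m$. The missed links with $j\in V_a$ form a rectangle, and there are at most $zm$ others. The cluster thus contributes $O(\alpha m^2)$ errors, and there are at most $20\phi/m$ unsound clusters.
\end{proof}

\section{Covering under arbitrary corruption}\label{sec:cover}

\subsection{Algorithm and constraint systems}

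Set
\[
\sigma=\alpha^3,\quad\gamma=\frac{\sigma^2}{16},\quad L=\frac1{\gamma\sigma^2},\quad\mu=\frac L{\gamma\sigma},\quad\theta=\frac{\sigma\gamma^2}{L^2},\quad\zeta=\frac{\theta^2}{16}.
\]
Up to constants, $L,\mu,\theta,\zeta$ equal $\sigma^{-4},\sigma^{-7},\sigma^{13},\sigma^{26}$. Note that $m\ge\lambda\ge\sigma^{-106}\ge L$. We use (E4) with $D=m/\gamma$, $B=\mu^2$ and $c=\zeta/8$.

\begin{algorithm}[Covering]\label{alg:cover}
The input is a set $F\subseteq[n]$.
\begin{enumerate}
\item \textbf{Global program.} The variables are a degree-$2$ pseudo-expectation in $(u_i)_{i\in F}$ and a symmetric matrix $Y\in[0,1]^{F\times F}$. With $X=\tE[uu^\top]$, maximize $\sum_i\min\{\tE u_i,\sigma\}$ subject to
\[
Y\one\le m\one,\qquad\|X\odot(A-qJ)_{F\times F}-gY\|\le\kappa .
\]
Let $\mathcal N(j)=\{i:Y_{ij}\ge\gamma\}$. This set has at most $D$ elements.
\item \textbf{Cells.} Make each $j\in F$ a \emph{pivot} independently with probability $L/m$. If the number $\ell$ of pivots exceeds $L|F|/(\sigma m)$, link no pair and stop. Call a vertex \emph{overloaded} if it lies in $\mathcal N(j)$ for more than $\mu$ pivots $j$. The cell $\mathcal C_j$ of a pivot $j$ is $\mathcal N(j)$ without the overloaded vertices.
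\item \textbf{Local programs.} For each pair $(j,j')$ of pivots, equal or not, take a degree-$8$ pseudo-expectation in separate variables $(u_i)_{i\in\mathcal C_j}$ and $(v_i)_{i\in\mathcal C_{j'}}$. With $M^{jj'}=\tE[uv^\top]$, maximize $\sum_{i,i'}\min\{M^{jj'}_{ii'},\theta\}$ subject to
\[
\|M^{jj'}\odot(A-pJ)_{\mathcal C_j\times\mathcal C_{j'}}\|\le\kappa/\sqrt k .
\]
\item \textbf{Output.} Set $\Gamma_{ii'}=1$ if and only if $M^{jj'}_{ii'}\ge\theta/2$ for some pair of pivots.
\end{enumerate}
\end{algorithm}

Both programs are feasible, since all variables may be set to zero.

\subsection{Few links are missed}

\begin{lemma}\label{lem:spread}
Let $\mathcal K\subseteq[0,1]^T$ be convex, let $\beta\in(0,1)$, and let $z$ maximize $\sum_{i\in T}\min\{z_i,\beta\}$ over $\mathcal K$. For every $z^*\in\mathcal K$, at most $2\beta|T|$ coordinates have $z^*_i=1$ and $z_i<\beta/2$.
\end{lemma}

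\begin{proof}
Replace $z$ by $(1-\beta)z+\beta z^*$. Each coordinate in question gains at least $\beta/2$, and no coordinate loses more than $\beta^2$.
\end{proof}

Let $H_a=\{i\in F\cap H\cap V_a:\tE u_i\ge\sigma/2\}$, where $\tE$ solves the global program.

\begin{lemma}\label{lem:global}
The sets $H_a$ contain all but $2\sigma|F|$ vertices of $F\cap H$. For each $a$, fewer than $\sigma m$ vertices $i\in H_a$ have $|\mathcal N(i)\cap H_a|<\gamma\sigma m$.
\end{lemma}

\begin{proof}
By (E1) and \eqref{eq:model}, the point $u=\one_{F\cap H}$ with $Y=uu^\top\odot Y^\circ$ is feasible. Lemma~\ref{lem:spread} gives the first claim.

Let $T\subseteq H_a$ be the set in the second claim, and suppose that $|T|\ge\sigma m$. On $T\times T$ we have $A-qJ=gJ+W$. Also $\one_T^\top X\one_T\ge(\sum_{i\in T}\tE u_i)^2\ge\sigma^2|T|^2/4$, and $|\ip{X_{T\times T},W}|\le\kappa|T|$ because $X\succeq0$ has diagonal at most $1$. The spectral constraint gives
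\[
\one_T^\top Y\one_T\ge\frac{\sigma^2|T|^2}4-\frac{2\kappa}g|T|\ge2\gamma|T|^2,
\]
where we used $2\kappa/g=2\chi m/\sqrt\lambda\le\sigma^3m/8$. So at least $\gamma|T|^2\ge\gamma\sigma m|T|$ entries of $Y_{T\times T}$ are at least $\gamma$. This contradicts the definition of $T$.
\end{proof}

\begin{lemma}\label{lem:missed}
In expectation, $O(\sigma|F|m)$ same-community pairs of $F\cap H$ are not linked.
\end{lemma}

\begin{proof}
By Markov's inequality the algorithm stops early with probability at most $\sigma$, and it then misses at most $|F|m$ pairs. So we may analyze it without this stopping rule.

Call $i\in F\cap H$ \emph{caught} if $i\in\mathcal C_j$ for a pivot $j$ with $x(j)=x(i)$. Let $i\in H_a$ have $|\mathcal N(i)\cap H_a|\ge\gamma\sigma m$. This set contains no pivot with probability at most $e^{-L\gamma\sigma}\le\sigma$. The expected number of pivots in $\mathcal N(i)$ is at most $L/\gamma=\sigma\mu$. Since $Y$ is symmetric, $i$ is caught with probability at least $1-2\sigma$. By Lemma~\ref{lem:global}, the expected number of same-community pairs of $F\cap H$ whose first vertex is not caught is at most
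\[
2\sigma|F|m+\sum_a\sigma m|F\cap V_a|+2\sigma|F|m=5\sigma|F|m .
\]
The same bound holds for the second vertex.

Every remaining pair lies in a rectangle $(\mathcal C_j\cap V_a\cap H)\times(\mathcal C_{j'}\cap V_a\cap H)$ with pivots $j,j'\in V_a$. By the second part of (E1), the indicators of its two sides are feasible for the local program. By Lemma~\ref{lem:spread}, at most $2\theta D^2$ of its pairs are not linked. The expected number of pairs of pivots in a common community is at most $2L^2|F|/m$. The product of these two bounds is $4\sigma|F|m$.
\end{proof}

\subsection{Few links are false}

\begin{lemma}[Rectangle lemma]\label{lem:rect}
Let $M=\tE[uv^\top]$ for a degree-$8$ pseudo-expectation in Boolean variables $u,v$. Let $\omega\subseteq I_0\times I_0'$ be a nonempty set of positions where $M\ge\theta/2$. Then there are $I\subseteq I_0$ and $I'\subseteq I_0'$ with
\[
|I||I'|\ge\zeta|\omega|\qquad\text{and}\qquad\sum_{I\times I'}M_{ij}\ge\zeta|I||I'| .
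\]
\end{lemma}

\begin{proof}
Number the rows of $I_0$ as $1,2,\dots$ in nonincreasing order of their number of positions in $\omega$. Number the columns of $I_0'$ in the same way. Let $(i,j)$ and $(i',j')$ be independent uniform elements of $\omega$.

Modulo the Boolean identities, $u_iv_{j'}$, $1-u_iv_{j'}$ and $u_iv_{j'}(1-u_{i'}v_j)$ equal their own squares. So $M$ has entries in $[0,1]$, and $\tE[u_iv_ju_{i'}v_{j'}]$ is at most $M_{ij'}$, and likewise at most $M_{i'j}$. Apply $(\tE f)^2\le\tE f^2$ to the average $f$ of $u_iv_j$ over $\omega$, and use the symmetry between the two samples:
\[
4\zeta=\frac{\theta^2}4\le\E\,\tE[u_iv_ju_{i'}v_{j'}]\le\E\min\{M_{ij'},M_{i'j}\}\le2\,\E\bigl[M_{ij'}\one\{i'\le i\}\bigr].
\]
For fixed $i$, fewer than $\zeta|\omega|$ positions $(i',j')$ have $i'\le i$ and $j'<\zeta|\omega|/i$. Hence
\[
\E\bigl[M_{ij'}\one\{i\cdot j'\ge\zeta|\omega|\}\bigr]\ge2\zeta-\zeta=\zeta .
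\]

The variables $i$ and $j'$ are independent, and their mass functions are nonincreasing. Such a law is a mixture of uniform laws on initial segments. So we can generate $(i,j')$ by first drawing integers $a,b$ and then a uniform element of $[a]\times[b]$. Since $ab\ge i\cdot j'$, we get $\E[M_{ij'}\one\{ab\ge\zeta|\omega|\}]\ge\zeta$. Thus for some $a,b$ with $ab\ge\zeta|\omega|$, the mean of $M$ on $[a]\times[b]$ is at least $\zeta$.
\end{proof}

\begin{lemma}\label{lem:false}
For every choice of pivots, $O(\sigma|F|m)$ pairs of $F\cap H$ from different communities are linked.
\end{lemma}

\begin{proof}
We may assume that $1\le\ell\le L|F|/(\sigma m)\le Lk/\sigma$. Count each false link once for every local program that produces it, and choose $\Omega$ by Fact~\ref{fact:split}. Let $\omega_{jj'}$ be the set of positions in $(\mathcal C_j\cap H\cap\Omega)\times(\mathcal C_{j'}\cap H\cap\Omega^c)$ where $M^{jj'}\ge\theta/2$. If it is nonempty, Lemma~\ref{lem:rect} gives a rectangle $I\times I'$ inside this product; let $t_{jj'}$ be its area. Otherwise let $t_{jj'}=0$. With $t=\sum t_{jj'}$, there are at most $4t/\zeta$ false links.

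On $I\times I'$ we have $gJ=\bar W-(A-pJ)$. Take the inner product with $M^{jj'}$ on this rectangle. The entries of $M^{jj'}$ are inner products of vectors of norm at most $1$, so Fact~\ref{fact:groth} applies to the first term. The local constraint bounds the second. We obtain $y_{jj'},y'_{jj'}\in\{0,\pm1\}^n$, supported on $I$ and $I'$, with
\[
g\zeta t_{jj'}\le2\,y_{jj'}^\top\bar Wy'_{jj'}+\kappa\sqrt{t_{jj'}/k}
\le2\,y_{jj'}^\top\bar Wy'_{jj'}+\frac{g\zeta t_{jj'}}2+\frac{\kappa^2}{2g\zeta k}.
\]
When $t_{jj'}=0$, take both vectors to be zero.

The matrix $Z=\sum y_{jj'}(y'_{jj'})^\top$ is an $(\ell,D)$-pattern with $\|Z\|_1\le t$. No vertex lies in more than $\mu$ cells, so $\|Z\|_{\max}\le\mu^2$. Summing over $(j,j')$ and applying (E4) gives
\[
\frac{g\zeta t}2\le\frac{g\zeta t}4+\frac{256\mu^2p}{\zeta g}\,\ell D(\ell+k)+\frac{\ell^2\kappa^2}{2g\zeta k}.
\]
Now use $p/g^2\le2m/(\lambda k)$, $\kappa^2/g^2=\chi^2m^2/\lambda$ and the bounds on $\ell$:
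\[
\frac t\zeta\lesssim\frac{\mu^2}{\zeta^3\gamma}\cdot\frac{m^2}{\lambda k}\cdot\ell(\ell+k)
\lesssim\frac{\mu^2L^2}{\zeta^3\gamma\sigma^2}\cdot\frac{|F|m}\lambda
\lesssim\frac{|F|m}{\sigma^{104}\lambda}\le\sigma|F|m .\qedhere
\]
\end{proof}

Since $\sigma=\alpha^3$, Theorem~\ref{thm:cover} follows from Lemmas~\ref{lem:missed} and~\ref{lem:false}.

\section{Guarantees of the full algorithm}\label{sec:final}

\begin{proof}[Proof of Theorem~\ref{thm:label}]
Run Steps 1 and 2 with $\alpha=\alpha_0$. On $\mathcal E$, Theorem~\ref{thm:boost} and \eqref{eq:model} give $\mathrm{error}_k(P)\lesssim\eta+N/n$. Take expectations, using Theorems~\ref{thm:event} and~\ref{thm:weak}.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:formal} and~\ref{thm:main}]
On $\mathcal E$, Step 2 gives $\phi\lesssim\eta n+N$. By Theorems~\ref{thm:link} and~\ref{thm:cover}, the expected number of wrong pairs in $H\times H$ is at most a constant times
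\[
m(\alpha\phi+N)+\alpha^3m(\phi/\alpha^2+N)\lesssim m(\alpha\eta n+N).
\]
At most $2hn\le2mN$ pairs contain a heavy vertex. Outside $\mathcal E$ we use $\err_U\le k$. Hence
\[
\E\,\err_U(\Gamma)\le O(\alpha\eta)+O\bigl(e^{-s+90\e\sqrt d/\alpha^2}\bigr)+ke^{-5s}+kn^{-12}.
\]
With $\alpha=\delta/K$ and $K$ large, this is the stated bound. Finally, $\e\sqrt d=k\sqrt\lambda\le6s/\sqrt\lambda$, so $100\,\e\sqrt d/\alpha^2\le\delta s$.
\end{proof}

\begin{corollary}[List decoding]\label{cor:list}
Let $\delta\in(0,1/2]$ and $\e^2d\ge(K/\delta^2)^{320}k^2$. In polynomial time one can compute a list $\mathcal L$ of $O(\frac k\delta\log\frac1\delta)$ vertex sets such that, for every $\eta\in[0,1]$ and every $\eta$-node adversary,
\[
\E\sum_{a=1}^k\min_{I\in\mathcal L}|(I\,\triangle\,V_a)\cap U|\le4\delta n .
\]
\end{corollary}

\begin{proof}
Theorem~\ref{thm:formal} with $\delta^2$ in place of $\delta$ gives $\E\,\err_U(\Gamma)\le3\delta^2$. Sample $\lceil\frac k\delta\ln\frac1\delta\rceil$ independent uniform vertices $j$. List the sets $\{i:\Gamma_{ij}=1\}$ and the empty set.

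If $|V_a\cap U|<\delta m$, the empty set costs at most $\delta m$. Otherwise the sample misses $V_a\cap U$ with probability at most $\delta$, which again costs at most $\delta m$ in expectation. If the sample hits $V_a\cap U$, the first hit is uniform there. Its expected cost is at most the number of wrong honest pairs in the columns $V_a\cap U$, divided by $\delta m$. The total is at most $\delta n+3\delta^2nm/(\delta m)$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) The adversary takes $\lfloor\min\{3\eta k,k\}/2\rfloor\ge\eta k/4$ disjoint pairs of communities. In each pair it splits the first community at random into equal thirds $D_0,D_1,D_2$, and the second into $D_3,D_4,D_5$. It corrupts $D_2\cup D_5$, which costs $2m/3$ vertices. It resamples their edges within the pair so that the edge probability between $D_t$ and $D_{t'}$ is $p$ if $t-t'\in\{0,\pm1\}$ modulo $6$, and $q$ otherwise. The honest edges already follow this rule.

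The law of the graph is invariant under rotation of this hexagon. So even if the estimator is told the hexagon up to rotation, each of the three opposite pairs is equally likely to be the corrupted one. Take uniform vertices $i,j,l$ from three consecutive sets. In one of the three cases, $i,j$ are honest and share a community. In another, the same holds for $j,l$. In the third, $i,l$ are honest and lie in different communities. By transitivity, every partition violates one of these three requirements. So it errs on at least $\frac23(m/3)^2$ ordered honest pairs of the hexagon in expectation. Summing over the hexagons gives $\eta nm/54$.

(b) The adversary keeps $n/(100d)$ random vertices of each community and deletes all edges at the other vertices. An honest vertex then has expected degree at most $1/50$. With probability at least $1/2$, all but $|U|/25$ honest vertices are isolated. Condition on the graph, on $U$, and on the labels of the honest vertices that are not isolated. The labels of the isolated ones are then a uniformly random arrangement, in which each label occurs between $0.46|U|$ and $0.5|U|$ times. Any two of them agree with probability between $1/3$ and $2/3$. So every estimator errs on $\Omega(|U|^2)=\Omega(nm/d^2)$ honest pairs in expectation.
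\end{proof}

\appendix
\section{Proofs of the statistical properties}\label{app}

We use the following form of the Feige--Ofek bound. It follows from \cite[Lemma 5]{GMZZ17} by passing to a principal submatrix.

\begin{fact}[\cite{FO05,GMZZ17}]\label{fact:fo}
For every $r>0$ there is a constant $\chi_r$ with the following property. Let $G$ be the adjacency matrix of a graph on $n'$ vertices with independent edges, each of probability at most $p$, where $pn'\ge1$. With probability at least $1-(n')^{-r}$, the principal submatrix of $G-\E G$ on the vertices of degree at most $20pn'$ has norm at most $\chi_r\sqrt{pn'}$.
\end{fact}

\begin{lemma}\label{lem:mgf}
Let $Z$ be a fixed matrix with $\|Z\|_{\max}\le B$. Let $c\in(0,1]$ and $\beta=cg/(4pB)$. Then
\[
\E\exp\bigl(\beta(\ip{Z,\bar W}-cg\|Z\|_1)\bigr)\le\exp(-\beta cg\|Z\|_1/2).
\]
\end{lemma}

\begin{proof}
For $|t|\le1$ we have $\E e^{t\bar W_{ij}}\le e^{pt^2}$. Since $2B\beta\le1$, independence gives
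\[
\ln\E e^{\beta\ip{Z,\bar W}}\le p\beta^2\sum_{i<j}(Z_{ij}+Z_{ji})^2\le2p\beta^2B\|Z\|_1=\beta cg\|Z\|_1/2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:event}]
(E1) A vertex that is not heavy has degree at most $20pn$, and at most $20pm$ inside its community. Apply Fact~\ref{fact:fo} with $r=28$ to the whole graph and to each community. Since $m\ge\sqrt n\ge k$, the failure probability is at most $n^{-13}$.

(E2) Let $\Theta=2\sum_{j\text{ heavy}}(\deg j+pn)$. Then $h\le\Theta$ and $\|\bar W-W\|_1\le\Theta$. By the Chernoff bound, a vertex is heavy with probability at most $k(e/20)^{20pm}\le ke^{-39pm}$. Also $\E(\deg j+pn)^2\le9(pn)^2$. By Cauchy--Schwarz and \eqref{eq:par},
\begin{equation}\label{eq:theta}
\E\Theta\le6n\cdot pn\cdot\sqrt k\,e^{-19pm}\le ne^{-10s}.
\end{equation}
So $\Theta\le ne^{-5s}\le m/(\lambda k)$ except with probability $e^{-5s}$.

(E3) Define $\bar\nu$ and $\bar\Xi$ like $\nu$ and $\Xi$, with $\bar W$ in place of $W$. Then $\Xi\le\bar\Xi+\Theta$. Moreover, $\bar\Xi$ is the maximum of $\ip{Z,\bar W}-\frac g{200}\|Z\|_1$ over the matrices $Z=\sum_by_b\one_{V_b}^\top$ with $y_b\in\{0,\pm1\}^n$. Let $\beta=g/(800p)$, so that $\beta\Delta\ge\lambda k/1600$. Summing Lemma~\ref{lem:mgf} over these matrices gives
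\[
\E e^{\beta\bar\Xi}\le\bigl(1+2e^{-\beta\Delta/400}\bigr)^{nk}\le e^n .
\]
Except with probability $e^{-n}$, we thus have $\bar\Xi\le2n/\beta=1600\,\Delta kp/g^2\lesssim\Delta m/\lambda$.

(E4) Since $D\ge m$, there are at most $(ek)^D\le e^{kD}$ sets of size at most $D$. So there are at most $e^{\ell kD}3^{2\ell^2D}\le e^{3\ell D(\ell+k)}$ patterns. By Lemma~\ref{lem:mgf} and Markov's inequality, each of them violates (E4) with probability at most $e^{-4\ell D(\ell+k)}$. As $Dk\ge n$, the total failure probability is at most $\sum_{\ell\ge1}e^{-\ell n}\le2e^{-n}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
On $\mathcal E$ we have $kh\le kne^{-5s}\le m/\lambda$, which gives the first claim.

All but $\Theta$ vertices $i$ have $\sum_b|\nu_{ib}-\bar\nu_{ib}|\le1$. For such a vertex, each of (W1)--(W3) implies an event about $\bar\nu$, whose probability we bound for a fixed $b$. Recall that $\Delta\ge100$.

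Condition (W1) implies $\Bin(m,q)-\Bin(m-1,p)\ge-20\tau\Delta-1$, where the independent binomials count the neighbours of $i$ in $V_b$ and $V_a$. Adding one independent trial gives $\Bin(m,q)-\Bin(m,p)\ge-20\tau\Delta-2$. For $t=\frac12\ln(p/q)\le\e$,
\[
\E e^{t(\Bin(m,q)-\Bin(m,p))}\le\exp\bigl(mq(e^t-1)+mp(e^{-t}-1)\bigr)=e^{-s}.
\]
So the probability is at most $\exp(-s+20\tau\e\Delta+2)$, and $20\tau\e\Delta=80\,\e\sqrt d/\alpha^2$.

Condition (W2) implies a downward deviation of $\Bin(m-1,p)$, or an upward deviation of $\Bin(m,q)$, by at least $0.9\Delta$. Note that $qm+0.3\Delta\le pm$. By the Chernoff and Bernstein bounds and \eqref{eq:par}, each has probability at most $\exp(-0.405\Delta^2/(pm))\le e^{-s}$.

Condition (W3) implies $|\bar\nu_{ib}|\ge3\Delta$. By Bernstein's inequality, this has probability at most $2\exp(-9\Delta^2/(4pm))\le2e^{-s}$.

Sum over $i$ and $b$ and use \eqref{eq:theta}. This gives $\E[N\one_{\mathcal E}]\lesssim nk^2\exp(-s+80\,\e\sqrt d/\alpha^2)$. Since $\e\sqrt d=k\sqrt\lambda$, the factor $O(k^2)$ is absorbed by replacing $80$ with $90$.
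\end{proof}

\end{document}
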